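\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Entropy and codimension of the bifurcating systems in generic families of piecewise contractions.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $k$-parameter families of piecewise contractions of a ball of $\R^d$ that are generic (residual and prevalent) under perturbations of the branches and of the partition. We prove that \emph{every} member with the separation property has zero entropy, and that its attractor meets the discontinuities in at most $k$ points and contains at most $k$ Cantor minimal sets. If $k\le d$, this holds for all members, with no separation or injectivity assumption.

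The bound $k$ is attained on open sets of families. Without separation, zero entropy fails on an open set of families when $k=d+1$. Under a uniform bi-Lipschitz separation hypothesis, after almost any small polynomial perturbation of the partition, the attractor of each member has at most $\exp(C\log^2 n)$ itineraries of length $n$.
\end{abstract}

MSC 2020: 37C20, 37B40, 37G35, 92B20.

\section{Introduction}

We study maps $F$ of a ball $B\subset\R^d$ that act as a contraction $f_i$ on each of finitely many pieces $B_i$. They may be discontinuous on the set $S$ where two pieces meet. The Poincar\'e map of a network of inhibitory integrate and fire neurons is of this type: the piece tells which neuron fires next, and $S$ corresponds to ties.

In \cite[Theorem 4.1]{CRB} (see also \cite{CB}), Catsigeras, Rovella and Budelli consider maps with the \emph{separation property}: the branches are injective and the sets $f_i(B_i)$ are pairwise disjoint. They prove that an open and dense set of these maps have finitely many persistent limit cycles attracting all orbits. The other systems are called \emph{bifurcating}, and the theorem says nothing about them. Yet they are met whenever a change of parameters leads from one periodic regime to another. We ask which bifurcating systems can be met robustly with $k$ parameters.

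In Section \ref{secmain} we prove Theorem \ref{main} and Corollary \ref{cor}. Genericity refers to perturbations of the branches and of the functions defining the partition, in the Lipschitz, $C^r$ or $C^\infty$ topology. The main conclusion is the following:

\emph{In a generic $k$-parameter family, every member with the separation property has zero entropy, and its attractor has at most $k$ points in $S$ and at most $k$ Cantor minimal sets. Among these members, those with at least $j$ Cantor minimal sets occupy a parameter set of Hausdorff dimension at most $k-j$. If $k\le d$, the separation property is not needed.}

For $k=0$ we recover the conclusion of \cite{CRB} in our setting, without separation. Behind the result is a codimension count. Each contact of the attractor with $S$ costs one parameter, and each merging of two orbits inside the attractor costs $d$ parameters. The count is valid unless two cycles share a point. That configuration has codimension at least $d+1$, and in generic families it is the only source of entropy.

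Theorem \ref{quant} improves zero entropy to a quasi-polynomial bound for uniformly separated families. Section \ref{secsharp} shows that the number $k$ of Cantor sets and the dimensions $k-j$ are optimal, and that zero entropy without separation requires $k\le d$. We do not bound the number of periodic orbits at a bifurcating parameter.

\medskip

The theorem of \cite{CRB} has several relatives. In \cite{BD} and \cite{NPR} periodic behavior is proved for almost every parameter, for conformal affine maps of the plane and for interval maps respectively.

In \cite{JL} Jain and Liverani remove the separation property. For smooth injective branches and transversal smooth boundaries, they prove that periodic behavior is open and $C^2$ dense. They keep the partition fixed, whereas we move it, as in \cite{CRB}.

In \cite{GP} Gaiv\~ao and Pires treat families with bi-Lipschitz branches. They obtain periodic behavior of the orbits avoiding $S$, for almost every parameter, assuming transversality and subexponential growth of the number of itineraries. They verify both assumptions for affine branches and moving hyperplanes.

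All these results discard the bifurcating parameters. Descriptions valid for every map are known for piecewise injective interval maps \cite{CCG} and for quasi-contractions with two pieces \cite{GT}. In higher dimension the entropy can be positive \cite{KR}, even with a chaotic attractor contained in $S$ \cite{CGMU}. We know of no earlier result controlling all the members of a generic family in arbitrary dimension.

Our statement is modeled on the multijet transversality theorem. Covering the attractor by subexponentially many small sets and then applying transversality is the strategy of \cite{BD,GP}. The difficulty here is that no bound on the number of itineraries is available in advance. We replace it with a measure borrowed from universal coding \cite{Dav}.

\section{The return map of an inhibitory network.}\label{secnet}

We recall the model of \cite{CRB} and write it in the form used below. Contraction of such return maps is known in several versions \cite{CRB,CG}.

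There are $N\ge2$ neurons with potentials $V_j\in[-1,1]$. Between spikes $dV_j/dt=\gamma_j(V_j)$, where $\gamma_j$ is $C^1$, $\gamma_j>0$ and $\gamma_j'<0$. When $V_i$ reaches $1$ it is reset to $0$, and each other $V_j$ becomes $\max\{-1,V_j-H_{ij}\}$, with $H_{ij}>0$. In a tie, any one of the tied neurons may fire.

Let $\tau_j=\Theta_j(V_j)=\int_{V_j}^1dv/\gamma_j(v)$ be the time to threshold. The class $x$ of $\tau$ in $\R^N/\R(1,\dots,1)$ is constant between spikes. We give this space, of dimension $d=N-1$, the norm $|x|=\max_j\tau_j-\min_j\tau_j$. The next neuron to fire is one that maximizes
$$g_i(x)=\frac1N\sum_j\tau_j-\tau_i .$$
After the spike of $i$, the state is the class $f_i(x)$ of $(T_{ij}(\tau_j-\tau_i))_j$. Here $T_{ii}\equiv\Theta_i(0)$ and, for $j\neq i$,
$$T_{ij}(s)=\Theta_j\big(\max\{-1,\Theta_j^{-1}(s)-H_{ij}\}\big),$$
extended continuously by constants outside $[0,\Theta_j(-1)]$.

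\begin{lemma}
Each $f_i$ is a contraction with bounded image.
\end{lemma}

{\em Proof:} Except at finitely many points, $T_{ij}'$ is either $0$ or $\gamma_j(V)/\gamma_j(V-H_{ij})$. So it lies in $[0,\lambda]$ for some $\lambda<1$. If $\tau$ changes by $\delta$, the $j$-th coordinate of the image changes by $a_j(\delta_j-\delta_i)$ with $0\le a_j\le\lambda$. These numbers lie between $\lambda(\min\delta-\delta_i)$ and $\lambda(\max\delta-\delta_i)$, an interval of length $\lambda|\delta|$. Finally, the $T_{ij}$ are bounded. $\Box$

\medskip
On a large ball, the network is thus a system in the sense of the next section. As in \cite{CRB}, perturbations will be taken among abstract systems, and not only among the constants $H_{ij}$.

\section{The abstract system and its families.}\label{secabs}

Let $B$ be a closed ball of diameter $D$ for a norm $|\cdot|$ on $\R^d$, $d\ge1$. Fix $m\ge2$, and call $1,\dots,m$ \emph{letters}.

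\begin{definition}\em
A \emph{system} $F=(f_i,g_i)_{1\le i\le m}$ consists of \emph{branches} $f_i:B\to\mathrm{int}\,B$ with $\Lip f_i<1$, and Lipschitz \emph{scores} $g_i:B\to\R$. We put
$$B_i=\{x: g_i(x)=\max_j g_j(x)\},\qquad S=\bigcup_{i\ne j}B_i\cap B_j,$$
and $F(x)=\{f_i(x):x\in B_i\}$. An orbit is a sequence with $x_{n+1}\in F(x_n)$. The \emph{attractor} is the compact set $\Lambda_F=\bigcap_nF^n(B)$. It contains the limit set of every orbit. $F$ has the \emph{separation property} if each $f_i|_{B_i}$ is injective and the sets $f_i(B_i)$ are pairwise disjoint.

For an integer $L\ge2$, let ${\cal S}_L$ be the set of systems with $\Lip f_i\le 1-1/L$ and $\Lip\, g_i\le L$, with the uniform distance.
\end{definition}

Every cover of $B$ by $m$ nonempty compact sets is given by scores: take $g_i=-\mathrm{dist}(\cdot,B_i)$. For the Euclidean norm, a contraction $B_i\to\mathrm{int}\,B$ extends to a branch, by Kirszbraun's theorem followed by projection onto a slightly smaller ball.

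As in \cite{CRB}, $F$ is \emph{finally periodic} if the limit sets of its orbits form finitely many periodic orbits, the \emph{limit cycles}. We call them \emph{persistent} if, whenever $F\in{\cal S}_L$, all nearby $G\in{\cal S}_L$ are finally periodic, with the same number of limit cycles and the same periods, and the cycles of $G$ tend to those of $F$ as $G\to F$.

\begin{definition}\em
A \emph{past} is an element $\omega=(\omega_1,\omega_2,\dots)$ of $\Omega=\{1,\dots,m\}^{\mathbb N}$, where $\omega_1$ is the most recent letter. Let $\sigma$ be the shift, and
$$\pi(\omega)=\pi_F(\omega)=\lim_n f_{\omega_1}\circ\dots\circ f_{\omega_n}(x),$$
which does not depend on $x$. The past is \emph{admissible} if $\pi(\sigma^q\omega)\in B_{\omega_q}$ for all $q\ge1$. Let $\Sigma_F$ be the set of admissible pasts, and $\Sigma_F(n)$ the set of their initial words of length $n$. The \emph{entropy} is
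$$h(F)=\lim_n\frac1n\log\#\Sigma_F(n).$$
\end{definition}

The set $\Sigma_F$ is compact and $\sigma\Sigma_F=\Sigma_F$. A diagonal limit of longer and longer backward orbits gives an admissible past. Hence $\Lambda_F=\pi(\Sigma_F)$. For the same reason, given $n$, all blocks of $n$ letters read along orbits after a certain time belong, when reversed, to $\Sigma_F(n)$. So $h(F)$ is also the growth rate of the number of itineraries of all orbits in $B$.

The map $(F,\omega)\mapsto\pi_F(\omega)$ is continuous on ${\cal S}_L\times\Omega$, so admissibility is a closed condition. Since $\Omega$ is compact, for each $n$ and $F\in{\cal S}_L$,
\begin{equation}\label{usc}
\Sigma_G(n)\subset\Sigma_F(n)\quad\mbox{for all $G\in{\cal S}_L$ near $F$.}
\end{equation}

\begin{definition}\em
The \emph{graph} $\Gamma_F$ has vertex set $\Lambda_F$, and an edge $(x,i)$ from $x$ to $f_i(x)$ whenever $x\in\Lambda_F\cap B_i$. Each vertex has at least one outgoing and one incoming edge. The numbers of \emph{contacts} and \emph{mergings}, possibly infinite, are
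$$c(F)=\sum_{x\in\Lambda_F}(\mathrm{outdeg}\,x-1),\qquad e(F)=\sum_{x\in\Lambda_F}(\mathrm{indeg}\,x-1).$$
In particular $\#(\Lambda_F\cap S)\le c(F)$. A \emph{figure eight} is the union of two distinct simple directed cycles of $\Gamma_F$ with a common vertex.
\end{definition}

A figure eight has more edges than vertices. So it has a vertex with two outgoing edges, and a vertex with two incoming edges.

Part b) of the next lemma is essentially \cite[Lemma 4.2]{CRB}; see also \cite[Theorem 3.1]{CGMU}.

\begin{lemma}\label{basic}
Let $F\in{\cal S}_L$.

{\bf a)} The limit set of each orbit is a periodic orbit or meets $\Lambda_F\cap S$.

{\bf b)} If $c(F)=0$, then $e(F)=0$, $F$ is finally periodic with persistent limit cycles, and $c(G)=0$ for all $G\in{\cal S}_L$ near $F$.

{\bf c)} The separation property implies $e(F)=0$. If $e(F)=0$, there is no figure eight, and following the incoming edge backwards defines a continuous map $F^{-1}:\Lambda_F\to\Lambda_F$. Its minimal sets are periodic orbits or Cantor sets, and at most $c(F)$ of them are Cantor sets.

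{\bf d)} If $F$ has a figure eight, then $h(F)>0$. If $h(F)=0$, then $\Lambda_F$ has box dimension zero.
\end{lemma}

{\em Proof:} We use a standard fact:

$(*)$ \emph{If $M\subset\Omega$ is compact, $\sigma M=M$ and $\sigma|_M$ is injective, then $M$ is finite.}

Indeed, by compactness there is $q$ such that $\omega_2,\dots,\omega_{q+1}$ determine $\omega_1$ on $M$. Every long initial word is then determined by its last $q$ letters, so $\#M\le m^q$.

a) Let $K\subset B\setminus S$ be compact with $F(K)=K$. The admissible pasts with $\pi(\sigma^q\omega)\in K$ for all $q\ge0$ satisfy the hypotheses of $(*)$, and they project onto $K$. So $K$ is a finite union of periodic orbits, each of which attracts a neighborhood. A limit set disjoint from $S$ is such a set $K$, because $F$ is continuous near it. It is therefore a single periodic orbit.

b) By the above, $\Lambda_F$ is a finite union of periodic orbits. So $e(F)=0$ and $\Sigma_F$ is finite. Choose $n$ such that the elements of $\Sigma_F$ have distinct initial words of length $n$. For $G$ near $F$ we have $\Sigma_G(n+1)\subset\Sigma_F(n+1)$. Given $\omega\in\Sigma_G$, let $\omega^{(q)}\in\Sigma_F$ share its first $n+1$ letters with $\sigma^q\omega$. Then $\sigma\omega^{(q)}=\omega^{(q+1)}$ for all $q$, so $\omega=\omega^{(0)}\in\Sigma_F$.

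Conversely, at each of the finitely many points $\pi_F(\omega)$, $\omega\in\Sigma_F$, one score is strictly the largest. These inequalities persist at the nearby points $\pi_G(\omega)$. So $\Sigma_G=\Sigma_F$ and $c(G)=0$, which gives persistence.

c) The separation property allows only one incoming edge at each vertex. If $e(F)=0$, then $\pi:\Sigma_F\to\Lambda_F$ is a continuous bijection, hence a homeomorphism, and it conjugates $\sigma$ to $F^{-1}$. An infinite minimal set $M\subset\Sigma_F$ has no isolated points, so it is a Cantor set. By $(*)$ it contains two pasts $i\omega\neq j\omega$, and then $\pi(\omega)\in S\cap\pi(M)$. Distinct minimal sets are disjoint, so they give distinct points of $\Lambda_F\cap S$.

d) Read the two cycles from their common vertex. Neither word is a prefix of the other, and all their concatenations label paths of $\Gamma_F$. Hence $h(F)>0$. For the last assertion, $\Lambda_F$ is covered by $\#\Sigma_F(n)$ sets of diameter at most $(1-1/L)^nD$. $\Box$

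\begin{definition}\label{defgen}\em
Let $P=[0,1]^k$, $k\ge0$. Fix a Banach or Fr\'echet space ${\cal B}$ of maps $B\times P\to(\R^d\times\R)^m$ that contains the polynomial maps and is continuously included in the Lipschitz maps. Examples are the Lipschitz maps and the $C^r$ maps, $1\le r\le\infty$. The space ${\cal F}$ of \emph{$k$-parameter families} is the open set of those $(F_p)_{p\in P}\in{\cal B}$ whose members all lie in a common ${\cal S}_L$.

A Borel subset of ${\cal B}$ is \emph{shy} if some compactly supported probability measure vanishes on all its translates. A property is \emph{generic} if it holds on a $G_\delta$ subset of ${\cal F}$ whose complement in ${\cal F}$ is shy.

A subset of $P$ has \emph{codimension at least $j$} if its Hausdorff dimension is at most $k-j$. For $j>k$ this means that it is empty.
\end{definition}

Countable unions of shy sets are shy, and shy sets have empty interior \cite{HSY}. So countably many generic properties hold together generically, and in particular on a dense $G_\delta$ set.

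\section{The behavior of all the members of a generic family.}\label{secmain}

\begin{theorem}\label{main}
For every $k\ge0$, a generic $k$-parameter family has the following properties.

{\bf a)} The set $E$ of parameters $p$ such that $F_p$ has a figure eight has codimension at least $d+1$.

{\bf b)} $h(F_p)=0$ if and only if $p\notin E$.

{\bf c)} For each $j\ge1$, the set $\{p\notin E:\ c(F_p)+d\,e(F_p)\ge j\}$ has codimension at least $j$. In particular,
$$c(F_p)+d\,e(F_p)\le k\qquad\mbox{for every }p\notin E.$$
\end{theorem}

\begin{corollary}\label{cor}
Consider a generic $k$-parameter family. Let $P_0=P$ if $k\le d$. Otherwise let $P_0$ be the set of parameters with the separation property.

{\bf a)} For every $p\in P_0$ we have $h(F_p)=0$ and $e(F_p)=0$. The attractor has box dimension zero, at most $k$ points in $S$, and at most $k$ Cantor minimal sets. Each orbit converges to a periodic orbit or accumulates on one of those points.

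{\bf b)} The set of $p\in P_0$ with at least $j$ Cantor minimal sets has codimension at least $j$.

{\bf c)} Outside a closed subset of $P$ of codimension at least $1$, $F_p$ is finally periodic with persistent limit cycles.
\end{corollary}

To prove Theorem \ref{main} we shall use four lemmas. The first provides one measure for which the relevant sets of pasts of all systems are large.

Given $q\ge1$ and a positive rational probability vector $b$ on $\{1,\dots,m\}^q$, let $\beta_b$ be the measure on $\Omega$ under which the successive blocks of length $q$ are independent with law $b$. Let $\beta$ be a convex combination of these countably many measures, with positive coefficients. For $A\subset\Omega^r$, let $[A]_n$ be the set of tuples that agree with some element of $A$ in the first $n$ letters of each coordinate. We call $A$ \emph{heavy} if
$$\lim_n\frac1n\log\beta^{\otimes r}([A]_n)=0 .$$
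Supersets and finite products of heavy sets are heavy.

\begin{lemma}\label{heavy}
{\bf a)} If $\mu$ is a $\sigma$-invariant probability on $\Omega$ and $\mu(A)>0$, then $A$ is heavy.

{\bf b)} If $\omega$ is eventually periodic, or if $\omega\in\Sigma_F$ with $h(F)=0$, then $\{\omega\}$ is heavy.
\end{lemma}

{\em Proof:} Fix $\epsilon>0$. The sets $[A]_n$ decrease, and $\beta$ dominates a multiple of each $\beta_b$. So it suffices to bound $\beta_b([A]_n)$ from below for one $b$ and for $n$ a multiple of its block length $q$.

a) Let $H_n$ be the entropy of $\mu$ on words of length $n$, and $h_\mu=\inf_n H_n/n$. Choose $q$, and then $b$ near the law of the first $q$ letters, such that
$$-\sum_{|{\bf w}|=q}\mu[{\bf w}]\log b({\bf w})\le q(h_\mu+\epsilon).$$
By invariance,
$$\sum_{|{\bf w}|=n}\mu[{\bf w}]\log\frac{\mu[{\bf w}]}{\beta_b[{\bf w}]}\le -H_n+n(h_\mu+\epsilon)\le\epsilon n .$$
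Group the cylinders into $[A]_n$ and its complement, and apply the log-sum inequality. The left side is at least $-\mu([A]_n)\log\beta_b([A]_n)-\log2$. Therefore
$$-\log\beta_b([A]_n)\le(\epsilon n+\log 2)/\mu(A).$$

b) For large $q$, at most $\frac12\exp(\epsilon q)$ words of length $q$ occur in $\omega$. Choose $b$ giving each of them mass at least $\exp(-\epsilon q)$. Then $\beta_b([\{\omega\}]_n)\ge\exp(-\epsilon n)$. $\Box$

\medskip
Next we describe a finite list of contacts and mergings, together with perturbations that break them independently.

\begin{definition}\em
A \emph{pattern} of type $(c,e)$ and \emph{weight} $w=c+de\ge1$ consists of:
\begin{itemize}
\item an integer $L\ge2$;
\item letters $i_a,j_a$ ($1\le a\le c$) and $l_b$ ($1\le b\le e$);
\item real functions $u_a(x,i)$ and $v_b(x,i)$ on $B\times\{1,\dots,m\}$ that are polynomials in $x$ with rational coefficients.
\end{itemize}
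There are countably many patterns. Put $\lambda=1-1/L$, $\kappa=1/(8L)$ and $r=c+2e$.

For $t=(s_1,\dots,s_c,t_1,\dots,t_e)\in\R^c\times(\R^d)^e=\R^w$, let $\|t\|$ be the largest of the $|s_a|$ and $|t_b|$. Denote by $F+t$ the collection of maps
$$f_i+\sum_b v_b(\cdot,i)\,t_b,\qquad g_i+\sum_a u_a(\cdot,i)\,s_a .$$

For $F\in{\cal S}_L$, let $R_F\subset\Omega^r$ be the set of tuples of pasts $(\xi^a,\zeta^b,\hat\zeta^b)$ that satisfy the three conditions below. We write $x_a=\pi(\xi^a)$, $y_b=\pi(\zeta^b)$, $z_b=\pi(\hat\zeta^b)$, and use Kronecker's symbol.

{\bf R1.} $g_{i_a}(x_a)=g_{j_a}(x_a)$ and $f_{l_b}(y_b)=z_b$, for all $a$ and $b$.

{\bf R2.} For all $a$ and $b$,
$$\sum_{a'}|u_{a'}(x_a,i_a)-u_{a'}(x_a,j_a)-\delta_{aa'}|\le\kappa,\qquad\sum_{b'}|v_{b'}(y_b,l_b)-\delta_{bb'}|\le\kappa .$$

{\bf R3.} Each past $\omega$ of the tuple satisfies
$$\sum_{q\ge1}\lambda^{q-1}\sum_b|v_b(\pi(\sigma^q\omega),\omega_q)|\le\kappa .$$

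We say that $F$ \emph{carries} the pattern if $F\in{\cal S}_L$ and $R_F$ is heavy.
\end{definition}

\begin{lemma}\label{carry}
{\bf a)} If $h(F)=0$, then $F$ carries a pattern of each type $(c,e)\neq(0,0)$ with $c\le c(F)$ and $e\le e(F)$.

{\bf b)} If $F$ has a figure eight, it carries a pattern of type $(1,1)$.

{\bf c)} If $h(F)>0$ and $F$ has no figure eight, it carries a pattern of type $(c,0)$ for every $c\ge1$.

In all cases the $u_a$ can be taken of degree at most $c-1$.
\end{lemma}

{\em Proof:} Fix $L$ with $F\in{\cal S}_L$. Note that polynomials of degree at most $c-1$ can take arbitrary values at $c$ distinct points of $\R^d$: use products of $c-1$ affine functions.

a) and b). Let $\Gamma$ be $\Gamma_F$ in case a), and the figure eight in case b). At each vertex of $\Gamma$ select one incoming and one outgoing edge of $\Gamma$. Following the selected incoming edges backwards from a vertex $x$ gives an admissible past $\omega(x)$ with $\pi(\omega(x))=x$. In case b) this past is eventually periodic. In both cases $\{\omega(x)\}$ is heavy, by Lemma \ref{heavy}.

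Take $c$ distinct edges $(x_a,i_a)$ of $\Gamma$ that are not selected as outgoing edges. Let $(x_a,j_a)$ be the selected outgoing edge at $x_a$. Take $e$ distinct edges $(y_b,l_b)$ of $\Gamma$ that are not selected as incoming edges, and let $z_b=f_{l_b}(y_b)$. The tuple $(\omega(x_a),\omega(y_b),\omega(z_b))$ satisfies R1.

The edge $(x_a,i_a)$ differs from all the $(x_{a'},j_{a'})$ and from the other $(x_{a'},i_{a'})$. Choose $u_a$ equal to $1$ at this edge and to $0$ at those. A close rational approximation of the coefficients gives the first part of R2.

Choose $Q$ with $eL\lambda^Q<\kappa$. The edges $(\pi(\sigma^q\omega),\omega_q)$ along the pasts of our tuple are selected incoming edges, so none of them is $(y_b,l_b)$. Hence there is a continuous function $\phi_b:B\times\{1,\dots,m\}\to[0,1]$ that equals $1$ at $(y_b,l_b)$, and vanishes at the other $(y_{b'},l_{b'})$ and at the first $Q$ edges of each of these pasts. With $\phi_b$ in place of $v_b$, the second part of R2 and R3 hold with strict inequalities. By the Weierstrass theorem they still hold for suitable rational polynomials $v_b$. So $R_F$ contains our tuple, and is heavy.

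c) By the variational principle, $\Sigma_F$ supports an invariant probability $\mu$ with positive entropy. That entropy is the conditional entropy of $\omega_1$ given $\sigma\omega$ (see \cite{W} for both facts). Thus $\omega_1$ is not almost surely a function of $\sigma\omega$. Put $\nu=\pi_*\mu$.

We claim that $\nu|_S$ has infinite support. Suppose that its support is finite. The letter $\omega_1$ is determined by $\pi(\sigma\omega)$ when this point is outside $S$. So there must be a point $x\in S$ and two different letters $i$ for which the set
$$\{\omega\in\Sigma_F:\ \pi(\sigma\omega)=x,\ \omega_1=i\}$$
has positive measure. By Poincar\'e recurrence, each of the two edges $(x,i)$ lies on a closed path of $\Gamma_F$, and so on a simple cycle. These cycles leave $x$ by different edges. They form a figure eight, a contradiction.

Hence, for some $i\ne j$, the support of $\nu|_{B_i\cap B_j}$ is infinite. Take $c$ distinct points $o_1,\dots,o_c$ in it. Put $(i_a,j_a)=(i,j)$. Let $u_a$ vanish for all letters except $i$, and let $u_a(o_{a'},i)$ be close to $\delta_{aa'}$. Then R2 holds when each $x_a$ lies in a small neighborhood $O_a$ of $o_a$, and R3 is trivial because $e=0$. So $R_F$ contains the product of the sets $\pi^{-1}(O_a\cap B_i\cap B_j)$. They have positive $\mu$-measure, and Lemma \ref{heavy} shows that $R_F$ is heavy. $\Box$

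\medskip
The next lemma says that $n$ letters of a tuple determine the perturbation up to an error of order $\lambda^n$.

\begin{lemma}\label{rigid}
Fix a pattern. There is $C$ with the following property. If $F,F'\in{\cal S}_L$, the uniform distance from $F'$ to $F+t$ is at most $\delta$, and $[R_F]_n\cap[R_{F'}]_n\neq\emptyset$, then
$$\|t\|\le C(\delta+\lambda^n).$$
\end{lemma}

{\em Proof:} Take tuples in $R_F$ and $R_{F'}$ that agree in the first $n$ letters. Primes will refer to $F'$. Let $\omega,\omega'$ be corresponding pasts, and put $X_q=\pi_F(\sigma^q\omega)$ and $X'_q=\pi_{F'}(\sigma^q\omega')$. For $1\le q\le n$,
$$|X_{q-1}-X'_{q-1}|=|f_{\omega_q}(X_q)-f'_{\omega_q}(X'_q)|\le\lambda|X_q-X'_q|+\delta+\|t\|\sum_b|v_b(X_q,\omega_q)| .$$
Iterating and using R3,
$$|X_0-X_0'|\le\Delta:=\kappa\|t\|+L\delta+D\lambda^n .$$

The function $G=g'_{i_a}-g'_{j_a}$ vanishes at $x_a'$, so $|G(x_a)|\le2L\Delta$. By R1 and R2 for $F$, we have $|G(x_a)-s_a|\le\kappa\|t\|+2\delta$.

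Similarly, $f'_{l_b}(y'_b)=z'_b$ gives $|f'_{l_b}(y_b)-z_b|\le2\Delta$. By R1 and R2 for $F$, we have $|f'_{l_b}(y_b)-z_b-t_b|\le\kappa\|t\|+\delta$.

Together these give $\|t\|\le\kappa\|t\|+2\delta+2L\Delta$. The total coefficient of $\|t\|$ on the right is $(1+2L)\kappa\le3/8$, and the lemma follows. $\Box$

\medskip
Given a pattern, a rational $\epsilon\in(0,1)$ and an integer $M\ge1$, define
\begin{equation}\label{Z}
Z=\{F\in{\cal S}_L:\ \beta^{\otimes r}([R_F]_n)\ge\lambda^{\epsilon n}/M\ \mbox{ for all }n\ge1\}.
\end{equation}
If $F$ carries the pattern, then for each $\epsilon$ it belongs to $Z$ for some $M$.

\begin{lemma}\label{count}
$Z$ is closed in ${\cal S}_L$. Let $(F_p)$ be any Lipschitz map $B\times P\to(\R^d\times\R)^m$. For Lebesgue almost every $t\in\R^w$, the set
$$Y_t=\{p\in P:F_p+t\in Z\}$$
is empty if $w>k$, and has zero Hausdorff measure of dimension $k-w+2\epsilon$ if $w\le k$.
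\end{lemma}

{\em Proof:} Conditions R1--R3 define a closed subset of ${\cal S}_L\times\Omega^r$. So, for each $n$, $[R_G]_n\subset[R_F]_n$ when $G$ is near $F$. This shows that $Z$ is closed.

Let $Y=\{(t,p):F_p+t\in Z\}$. Cover $P$ by $O(\lambda^{-kn})$ cubes of diameter at most $\lambda^n$. Take $(t,p),(t',p')\in Y$ with $p,p'$ in the same cube. Apply Lemma \ref{rigid} to the systems $F_p+t$ and $F_{p'}+t'$ and the vector $t'-t$. It gives a constant $C_1$ such that
$$\|t-t'\|>C_1\lambda^n\quad\Longrightarrow\quad[R_{F_p+t}]_n\cap[R_{F_{p'}+t'}]_n=\emptyset .$$
Each of these sets has probability at least $\lambda^{\epsilon n}/M$. So, over one cube, $Y$ has at most $M\lambda^{-\epsilon n}$ points whose coordinates $t$ are pairwise more than $C_1\lambda^n$ apart. Hence $Y$ is covered by $O(\lambda^{-(k+\epsilon)n})$ products of a ball of radius $C_1\lambda^n$ and one of the cubes.

Let $N_n(t)$ be the number of these products that meet $\{t\}\times P$. Then $Y_t$ is covered by $N_n(t)$ cubes, and
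$$\int N_n(t)\,dt=O(\lambda^{(w-k-\epsilon)n}).$$
Put $s=k-w+2\epsilon$ if $w\le k$, and $s=0$ if $w>k$. In both cases $\sum_n\lambda^{sn}N_n(t)$ is integrable. So $\lambda^{sn}N_n(t)\to0$ for almost every $t$, which is the assertion. $\Box$

\medskip
{\bf\em Proof of Theorem \ref{main}.} Fix a set $Z$ as in (\ref{Z}). Let ${\cal G}_Z$ be the set of families for which $\{p:F_p\in Z\}$ is empty (if $w>k$), or has zero Hausdorff measure of dimension $s=k-w+2\epsilon$ (if $w\le k$).

The condition $F_p\in Z$ is closed in ${\cal F}\times P$, and $P$ is compact. So, for each open $O\subset P$, the families with $\{p:F_p\in Z\}\subset O$ form an open set. A set has zero $s$-dimensional measure exactly when, for each integer $q\geq1$, it has an open cover with $\sum\mathrm{diam}^s<1/q$. Hence ${\cal G}_Z$ is a $G_\delta$ set.

By Lemma \ref{count}, ${\cal F}\setminus{\cal G}_Z$ is shy. The required measure is the image of Lebesgue measure on $[0,1]^w$ under the linear map that sends $t$ to its polynomial perturbation.

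There are countably many sets $Z$, so a generic family belongs to all the ${\cal G}_Z$. Fix such a family. Let $P_j$ be the set of parameters at which it carries a pattern of weight at least $j$. For each $\epsilon$, the set $P_j$ is covered by countably many sets of dimension at most $k-j+2\epsilon$, and they are empty if $j>k$. Therefore $P_j$ has codimension at least $j$.

By Lemma \ref{carry} b), $E\subset P_{d+1}$. This proves a). If $p\notin E$ and $h(F_p)>0$, Lemma \ref{carry} c) gives $p\in P_{k+1}=\emptyset$. With Lemma \ref{basic} d), this proves b). Finally, let $p\notin E$ and $c(F_p)+d\,e(F_p)\ge j$. Since $h(F_p)=0$, Lemma \ref{carry} a) gives $p\in P_j$. This proves c). $\Box$

\medskip
{\bf\em Proof of Corollary \ref{cor}.} If $F_p$ has the separation property, then $e(F_p)=0$ and $p\notin E$. If $k\le d$, then $E=\emptyset$. In this case too $e(F_p)=0$: otherwise $c(F_p)\ge1$ by Lemma \ref{basic} b), and $c(F_p)+d\,e(F_p)\ge d+1>k$. Now a) and b) follow from Theorem \ref{main} and Lemma \ref{basic}. For c), the set $\{p:c(F_p)\ge1\}$ is closed by Lemma \ref{basic} b), and has codimension at least $1$ by Theorem \ref{main}. $\Box$

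\medskip
The abstract model of \cite{CRB} also bounds the contraction from below. With such a bound, on slightly thickened pieces, we get a quantitative result. We say that a family is \emph{uniformly separated} if there are $\delta,\rho\in(0,1)$ with the following property. For every $p$, putting $B_i^\delta=\{g_{i,p}\ge\max_jg_{j,p}-\delta\}$, and for all $x\in B_i^\delta$ and $y\in B_j^\delta$,
$$|f_{i,p}(x)-f_{j,p}(y)|\ge\begin{cases}\rho\,|x-y|&\mbox{if }i=j,\\ \rho&\mbox{if }i\ne j.\end{cases}$$

\begin{theorem}\label{quant}
Let $(F_p)$ be any uniformly separated $k$-parameter family. Let $V$ be the space of $m$-tuples $u$ of real polynomials on $\R^d$ of degree at most $k$. Let $U=\{u\in V:\max_i\sup_B|u_i|<\delta/2\}$ and $F_p^u=(f_{i,p},\,g_{i,p}+u_i)$. For Lebesgue almost every $u\in U$ there is $C$ such that, for all $p\in P$ and $n\ge2$,
$$c(F^u_p)\le k,\qquad\#\Sigma_{F_p^u}(n)\le\exp(C\log^2n).$$
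\end{theorem}

{\em Proof:} For $u\in U$ the pieces of $F_p^u$ lie in the sets $B_i^\delta$. So $F_p^u$ has the separation property, and no figure eight. All these systems lie in one ${\cal S}_L$. Put $\lambda=1-1/L$.

{\bf Step 1: zero entropy.} Suppose that $h(F_p^u)>0$ or $c(F_p^u)>k$. By Lemma \ref{carry}, $F^u_p$ lies in a set $Z$ with $\epsilon=1/2$, for a pattern of type $(k+1,0)$ whose perturbations belong to $V$. For each such $Z$, the set $A$ of $u\in V$ with $F_p^u\in Z$ for some $p$ is closed. By Lemma \ref{count}, for every $u$ the perturbed point $u+t$ is outside $A$ for almost every $t$. By Fubini's theorem, $A$ is null. So for almost every $u\in U$ we have $h(F_p^u)=0$ and $c(F_p^u)\le k$ for all $p$.

Put $\epsilon'=1/(4k+4)$. If $h(F_p^u)=0$, choose $q$ with $\#\Sigma_{F_p^u}(q)\le\lambda^{-\epsilon' q}$. Apply (\ref{usc}) and cut words into blocks of length $q$. We obtain an open neighborhood $O$ of $(u,p)$ in $U\times P$ such that the union $W_n$ of the sets $\Sigma(n)$ over $O$ has at most $C\lambda^{-\epsilon' n}$ elements. Countably many such $O$ cover all the pairs with zero entropy.

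{\bf Step 2: few words branch.} Choose $\theta\in(0,1)$ with $\rho^{\theta(k+1)^2}\ge\lambda^{1/4}$, and put $\ell=\lfloor\theta n\rfloor$. Call ${\bf w}\in\Sigma(n)$ \emph{special} if $i{\bf w},j{\bf w}\in\Sigma(n+1)$ for some $i\ne j$. Call $(u,p)$ \emph{$n$-bad} if $F_p^u$ has $k+1$ special words of length $n$ whose initial words of length $\ell$ are distinct.

Fix $O$, a point $x_*\in B$, and a $\lambda^n$-dense subset of $P$ with at most $C\lambda^{-kn}$ points. Let $(u,p)\in O$ be $n$-bad, with words ${\bf w}^a\in W_n$ and letters $i_a\ne j_a$, for $0\le a\le k$. Take $p'$ in the chosen subset within $\lambda^n$ of $p$. Define
$$y_a=f_{{\bf w}^a_1,p'}\circ\dots\circ f_{{\bf w}^a_n,p'}(x_*).$$
Every past beginning with ${\bf w}^a$ projects, for $F^u_p$, within $C\lambda^n$ of $y_a$. One of these projections is in the piece $i_a$ and one is in the piece $j_a$. Hence
\begin{equation}\label{near}
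|(g_{i_a,p'}-g_{j_a,p'}+u_{i_a}-u_{j_a})(y_a)|\le C\lambda^n,\qquad0\le a\le k .
\end{equation}
By uniform separation, admissible pasts that first differ at position $q$ project at least $\rho^q$ apart. So for large $n$ the $y_a$ are pairwise at least $\rho^{\theta n}/2$ apart.

Now fix $p'$, the words and the letters, with this spacing. The points $y_a$ do not depend on $u$. By interpolation with products of $k$ affine functions, the linear map $u\mapsto((u_{i_a}-u_{j_a})(y_a))_a$ has a right inverse of norm at most $C\rho^{-k\theta n}$. Thus the set of $u\in U$ satisfying (\ref{near}) has measure at most $C(\lambda^n\rho^{-k\theta n})^{k+1}$. Summing over all choices, the set of $u$ having an $n$-bad pair $(u,p)\in O$ has outer measure at most
$$C\,\lambda^{-kn}\,\lambda^{-n/4}\,\lambda^{(k+1)n}\,\lambda^{-n/4}=C\lambda^{n/2}.$$
Apply the Borel--Cantelli lemma to each of the countably many $O$. For almost every $u$, finitely many of them cover $\{u\}\times P$, by Step 1. So there is $n_0=n_0(u)$ such that no pair $(u,p)$ is $n$-bad for $n\ge n_0$. We may assume $\theta n_0\ge2$.

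{\bf Step 3: counting.} Fix such a $u$, any $p$, $n\ge n_0$ and ${\bf w}\in\Sigma(n)$. For $0\le q\le\ell$, let $K_q$ be the number of words ${\bf v}$ of length $q$ with ${\bf vw}\in\Sigma(n+q)$. If ${\bf vw}$ is special, so is its initial word of length $n$. There are then at most $k$ possibilities for its first $\ell$ letters, and these determine ${\bf v}$. Hence $K_{q+1}\le K_q+km$ for $q<\ell$, and
$$\#\Sigma(n+\lfloor\theta n\rfloor)\le(1+kmn)\,\#\Sigma(n).$$
Starting from $\#\Sigma(n_0)\le m^{n_0}$, we pass a given length $n$ in $O(\log n)$ such steps. Each contributes a factor at most $1+kmn$. This gives the bound, uniformly in $p$. $\Box$

\section{Sharpness of the bounds.}\label{secsharp}

In this section the norm is Euclidean. We use the Poincar\'e--Miranda theorem: a continuous map $\Phi:[0,1]^j\to\R^j$ has a zero if each $\Phi_a$ is negative on $\{p_a=0\}$ and positive on $\{p_a=1\}$. Both examples are polynomial, so they belong to every space ${\cal B}$ of Definition \ref{defgen}.

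\begin{theorem}\label{sharp1}
Let $d,k\ge1$. For a suitable ball and $m=2k$, there is a nonempty open set of uniformly separated families with the following property. For each $1\le j\le k$, the set of parameters with at least $j$ Cantor minimal sets is nonempty and has Hausdorff dimension at least $k-j$.
\end{theorem}

{\em Proof:} Let $B$ have center $0$ and radius $R=10k+10$. Let ${\bf e}$ be the first basis vector, $z_a=10a\,{\bf e}$, $\chi=1/(10R)$ and $A=\mathrm{diag}(\chi,\chi/2,\dots,\chi/2)$. The letters are the pairs $(a,i)$ with $1\le a\le k$ and $i\in\{0,1\}$. Put
\begin{align*}
f_{a,i}(x)&=z_a+(2i-1){\bf e}+A(x-z_a),\\
g_{a,i}(x,p)&=-(x_1-10a)^2+i\,\big(4p_a-2-(x_1-10a)\big).
\end{align*}
Consider any family at a sufficiently small Lipschitz distance $\eta<\chi/8$ from this one, and keep the same notation for it.

The branch $f_{a,i}$ is uniformly bi-Lipschitz, with image in the ball of radius $1/4$ about $z_a+(2i-1){\bf e}$. So the family is uniformly separated. Put $G_a=g_{a,1}-g_{a,0}$. In the two balls near $z_a$, the piece $(a,1)$ is $\{G_a\ge0\}$ and the piece $(a,0)$ is $\{G_a\le0\}$.

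Let ${\cal C}=\{v:v_1>|(v_2,\dots,v_d)|\}$. If $x-y\in{\cal C}$, then $f_{a,i}(x)-f_{a,i}(y)\in{\cal C}$, because $\chi-2\eta>\chi/2+2\eta$. In that case also $G_a(x)<G_a(y)$. Moreover $f_{a,1}(x)-f_{a,0}(y)\in{\cal C}$ for all $x,y$. Therefore, on pasts written with the letters $(a,0)$ and $(a,1)$, the function $G_a\circ\pi$ decreases in the lexicographic order. We identify these pasts with binary sequences.

Let $T$ be the rotation of $[0,1)$ by an irrational $\alpha\in(0,1)$. Put $\omega(t)_q=1$ if $T^{-q}t<1-\alpha$, and $\omega(t)_q=0$ otherwise. The first letter is $0$ on $[0,\alpha)$ and $1$ on $[\alpha,1)$, and $T^{-1}$ increases on each of these intervals. So $\omega(t)$ is nondecreasing in $t$. Define
$$\Phi_a(p)=G_a\big(\pi_{F_p}(\omega(1-\alpha)),p\big).$$
If $\Phi_a(p)=0$, then $\pi(\omega(t))$ is in the piece $(a,1)$ for $t<1-\alpha$, and in the piece $(a,0)$ for $t\ge1-\alpha$. All the $\omega(t)$ are then admissible. Their closure is a Sturmian shift, so it gives a Cantor minimal set near $z_a$.

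Since $|x_1-10a|\le5/4$ in the two balls, $\Phi_a$ is negative for $p_a=0$ and positive for $p_a=1$. So for each $(p_{j+1},\dots,p_k)$ we can solve $\Phi_1=\dots=\Phi_j=0$. The set in the statement therefore projects onto $[0,1]^{k-j}$. $\Box$

\medskip
The next example makes robust the mechanism of Kruglikov and Rypdal \cite{KR}, namely the expansion of directions at a common fixed point.

\begin{theorem}\label{sharp2}
Let $k\ge d+1$. For a suitable ball and $m=2$, there is a nonempty open set of families with the following property. The parameters with a figure eight and entropy $\log2$ contain a nonempty set of Hausdorff dimension at least $k-d-1$. If $d\ge2$, then at the parameters of this set every sequence of letters is the itinerary of an orbit that never meets $S$.
\end{theorem}

{\em Proof:} Use the letters $\pm$ and the ball of center $0$ and radius $4\sqrt d$. Let $A_\pm=1/20$ if $d=1$. Otherwise let
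$$A_\pm v=\tfrac1{20}\,(v_1,\ v_2/2,\dots,v_{d-1}/2,\ 8v_d\mp4v_1).$$
Then $\|A_\pm\|<1/2$. With $y=(2p_1-1,\dots,2p_d-1)$, put
$$f_+(x)=A_+x,\quad f_-(x)=y+A_-(x-y),\quad g_+=x_d+2p_{d+1}-1,\quad g_-=0 .$$

Take a family at a small Lipschitz distance $\eta$ from this one. The fixed points $o_+(p)$ and $o_-(p)$ of its branches are continuous in $p$, and close to $0$ and $y$ respectively. For each $(p_{d+2},\dots,p_k)$, the Poincar\'e--Miranda theorem solves the $d+1$ equations
$$o_--o_+=0,\qquad(g_+-g_-)(o_+)=0.$$
At a solution, the common fixed point $o$ lies in both pieces. This is a figure eight, and every past is admissible. The set of solutions projects onto $[0,1]^{k-d-1}$.

Now let $d\ge2$. Put $K=\{v:v_1>0,\ |v_a|\le v_1\mbox{ for all }a\}$, and call $s=v_d/v_1$ the slope. For $v\in K$ with $o+v\in B$,
$$f_\pm(o+v)=o+A_\pm v+O(\eta v_1),\qquad(g_+-g_-)(o+v)=v_d+O(\eta v_1).$$
Suppose $\pm s\in[1/4,3/4]$. Then $o+v$ lies only in the piece $\pm$. Its image $o+v'$ satisfies $v_1'>0$ and $|v_a'|\le v_1'$ for $a<d$, and has slope $8s\mp4+O(\eta)$. At the two ends of the range of $s$, this slope is near $-2$ and $2$.

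So every path in $(o+K)\cap B$ along which the slope goes from $-1$ to $1$ has, for each sign, a compact subpath in $B_\pm\setminus S$ whose image is again such a path. Intersecting nested subpaths gives an orbit with any prescribed itinerary. $\Box$

\section{Open questions.}

Corollary \ref{cor} bounds the number of Cantor minimal sets, but not the number of periodic orbits. We do not know whether a separated member of a generic family can have infinitely many periodic orbits, even for $k=1$.

We do not know whether the bound of Theorem \ref{quant} can be made polynomial, nor whether $c+de\le k$ also holds generically at the parameters with a figure eight.

Our perturbations leave the physical model of Section \ref{secnet}. It remains to decide whether perturbing only the weights $H_{ij}$ and the functions $\gamma_j$ gives the same conclusions.

\section{Conclusions}

Generic periodicity is the case $k=0$ of a codimension count for piecewise contractions. In a generic family with $k$ parameters, a member without a figure eight has zero entropy and at most $k$ contacts between its attractor and its discontinuities.

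The count also explains the role of the separation property. It is not needed when $k\le d$, in particular for generic families of abstract systems near a network with more neurons than parameters. For $k\ge d+1$, figure eights and positive entropy can occur robustly. Among separated systems, on the other hand, positive entropy is absent from generic families with any finite number of parameters.

\end{document}
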